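# Indivisibility in Generalized Nash Games with Shared Constraints: Integer and Normalized Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study smooth convex games on a compact shared feasible set when the strategies are confined to a fine rational lattice. We ask (a) whether the resulting integer game has a pure equilibrium and (b) which generalized Nash equilibria (GNEs) of the continuous game survive every such restriction. For (a), we assume linear constraints with rational normals. For arbitrary smooth interactions and almost all private quadratic cost terms, every sufficiently fine grid has an exact pure equilibrium within a bounded number of steps of each variational equilibrium at which no coalition is isolated, in a sense that we define. No potential function or supermodularity is needed. For randomly perturbed, strongly monotone quadratic games with one active constraint, shared by all players, a mesh inverse polynomial in the number of players and the data bounds suffices when each player has boundedly many variables. For (b), we show for the same generic costs that a regular GNE at which every player shares an active constraint survives if and only if it is a normalized equilibrium in Rosen's sense. Finally, for two classes of constraints, one of them curved, a generic game has either a constrained Nash equilibrium or pure equilibria on all sufficiently fine grids.**

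## I. INTRODUCTION

This paper concerns games with a shared constraint in which the strategies come in indivisible units. Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in U_i\subseteq\mathbb R^{m_i}$ and has cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum m_i$. The tuple $x$ must also lie in a shared set $\mathbb C$. Put $U=\prod U_i$ and $X=U\cap\mathbb C$, and call the game $\mathcal G$.

We regard $\mathbb R^{m_i}$ as a coordinate subspace of $\mathbb R^m$. A point $x\in X$ is a *generalized Nash equilibrium* (GNE) if $\varphi_i(x)\le\varphi_i(x+v)$ for all $i$ and all $v\in\mathbb R^{m_i}$ with $x+v\in X$.

Let $F=(\nabla_1\varphi_1,\dots,\nabla_N\varphi_N)$. Following Rosen [1], $\bar x\in X$ is a *normalized equilibrium* with weights $r_1,\dots,r_N>0$ if
$$c:=(r_1F_1(\bar x),\dots,r_NF_N(\bar x))\quad\text{satisfies}\quad c^T(x-\bar x)\ge0\quad\forall x\in X. \tag{1}$$
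With unit weights it is a *variational equilibrium* (VE). For convex games these points are GNEs [1], [2].

Kulkarni and Shanbhag [3], [4] studied the VE as a refinement of the GNE, since the GNEs often form a manifold. They also introduced the *constrained Nash equilibrium* (CNE), which is a Nash equilibrium of the game on $U$ that happens to lie in $\mathbb C$. We examine these concepts under indivisibility.

*Definition 1.1 (Grid equilibrium):* A *product lattice* is a set $L=L_1\oplus\dots\oplus L_N$, where each $L_i\subset\mathbb Q^{m_i}$ is a lattice of full rank. A *grid* of mesh $h>0$ is a set $\tau+hL$ with $\tau\in\mathbb R^m$. The *regret* of $x\in X\cap(\tau+hL)$ is the largest value of $\varphi_i(x)-\varphi_i(x+hw)$ over all $i$ and all $w\in L_i$ with $x+hw\in X$. A *grid equilibrium* is a point of regret zero.

A grid equilibrium is thus an exact pure GNE of an integer game. The grid $\frac1n\mathbb Z^m$ describes integer strategies with all capacities multiplied by $n$.

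*Definition 1.2:* A point $\bar x\in X$ *survives indivisibility* if, for every product lattice $L$ and every neighbourhood of $\bar x$, there is $h_0>0$ such that each grid $\tau+hL$ with $h<h_0$ has a grid equilibrium in that neighbourhood.

The surviving points form a closed set. Two gaps in the existing theory motivate these definitions.

**(a)** Integer games can lack pure equilibria on arbitrarily fine grids, even when $F$ is strongly monotone (section III-C). Existence is known under special structure, such as a potential [5], [6] or supermodularity [7]. For general games there are characterizations [8] and algorithms for exact or approximate equilibria [9], [10]. Proximity arguments have been used for approximate mixed equilibria of lattice quadratic games [11] and for polymatroid congestion games [12]. We know of no earlier result that guarantees exact pure equilibria under general interactions.

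**(b)** With $k$ active constraints shared by all players, the GNE set has dimension $(N-1)k$ near a nondegenerate point [13]. Normalized equilibria have only $N-1$ parameters. The restriction to them is usually imposed by the modeller, and the further restriction to the VE requires comparable units of cost [14]. One would like to derive the restriction from the players' ordinal preferences.

We allow arbitrary smooth interactions and require genericity only in private cost terms. For $p=(\theta,S)$, let $\mathcal G^p$ be the game with costs
$$\varphi_i(x)+\theta_i^Tx_i+\tfrac12x_i^TS_ix_i .$$
Here $\theta\in\mathbb R^m$, and $S$ ranges over the set $\mathcal S$ of block diagonal matrices with symmetric positive definite blocks $S_i$. "Almost every $p$" refers to Lebesgue measure on $\mathbb R^m\times\mathcal S$.

Section II treats polytopes with rational normals and contains the main results.

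- For almost every $p$, every normalized equilibrium without an *isolated coalition* (Definition 2.2) survives indivisibility. For a VE, the grid equilibrium lies within $O(h)$ of it (Theorem 6).
- For almost every $p$, a *regular* GNE (Definition 2.3) at which every player shares an active constraint survives if and only if it is normalized (Theorem 8).
- For strongly monotone quadratic games with one active constraint, shared by all, and a randomly perturbed Jacobian, we bound the required mesh explicitly (Theorem 9).

Section III treats boxes cut by constraints in general position, and smooth positively curved bodies. In both cases a generic game can lack equilibria on arbitrarily fine grids only if it has a CNE (Theorems 10 and 11).

The idea behind Theorem 6 is that the multiplicity of GNEs is useful. In a generic game, sliding along the GNE manifold brings the players almost exactly onto the lattice. Rounding also leaves some capacity unused, and proportional multipliers keep the players from competing for it indefinitely.

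We borrow several ideas. The treatment of unused capacity is Gomory's corner relaxation [15], with a proximity argument in the style of [16]. Testing equilibria against finite approximations appears in [17]. Theorem 9 is a smoothed analysis in the sense of [18], and the search for lattice points in caps in Theorem 11 is familiar from the study of integer hulls [19].

### A. Background for the analysis

*Assumption 1:*

1) Each $\varphi_i$ is $C^\infty$ on $\mathbb R^m$ and convex in $x_i$.
2) The sets $U_i$ and $\mathbb C$ are closed and convex, and $X$ is compact with nonempty interior.

A VE then exists [1]. A VE in $\operatorname{int}\mathbb C$ is a CNE [3, Theorem 15].

We write $|\cdot|$ for the Euclidean norm, $\Pi_Y$ for the orthogonal projection on a subspace $Y$, and $\operatorname{ri}$ for the relative interior. For $I\subseteq\mathcal N$, put $\mathbb R^I=\bigoplus_{i\in I}\mathbb R^{m_i}$ and $v_I=\Pi_{\mathbb R^I}v$.

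*1) The cost of a deviation:* Call a game *strongly convex* if, for some $\mu>0$, each $\varphi_i$ is $\mu$-strongly convex in $x_i$. Every $\mathcal G^p$ is strongly convex. Let $\ell$ be a Lipschitz constant of $F$ on $X$. If $\bar x\in X$, $x=\bar x+hu\in X$, $|u|\le R$ and $w\in\mathbb R^{m_i}$, then
$$\varphi_i(x+hw)-\varphi_i(x)\ \ge\ hF(x)^Tw+\tfrac12\mu h^2|w|^2, \tag{2}$$
and hence
$$\varphi_i(x+hw)-\varphi_i(x)\ \ge\ hF(\bar x)^Tw+h^2|w|\left(\tfrac12\mu|w|-\ell R\right). \tag{3}$$
The last term of (3) is at least $-\ell^2R^2h^2/(2\mu)$.

*2) Lattices:* We use two classical results.

*Lemma 1 (Kronecker; see [20]):* A finitely generated subgroup $H$ of a Euclidean space $Z$ is dense if and only if no nonzero $z\in Z$ satisfies $z^TH\subseteq\mathbb Z$.

*Lemma 2 (Transference [21]):* Let $\Lambda$ be a lattice of full rank in a Euclidean space $E$, with dual lattice $\Lambda^*$. Let $\mathcal E\subset E$ be a solid ellipsoid centred at the origin. If some translate of $\mathcal E$ in $E$ misses $\Lambda$, then some nonzero $q\in\Lambda^*$ satisfies $q^Ty\le\dim E$ for all $y\in\mathcal E$.

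## II. INTEGER AND NORMALIZED EQUILIBRIA

Throughout this section $X$ is given by finitely many inequalities $(a^j)^Tx\le b_j$, with $a^j\in\mathbb Q^m\setminus\{0\}$ and $b_j\in\mathbb R$. These include the private constraints.

At a point $\bar x\in X$, let $A$ be the matrix of active rows and $J$ the Jacobian of $F$. Put
$$T=\{u:Au\le0\},\quad E=\ker A,\quad V=E^\perp,\quad Z_i=E\cap\mathbb R^{m_i},\quad Z_I=\bigoplus_{i\in I}Z_i,\quad Z=Z_{\mathcal N}.$$
Then $X\subseteq\bar x+T$, and the two sets agree near $\bar x$. The space $E$ consists of the moves along the face of $\bar x$, and $Z_i$ of those that player $i$ can make alone.

At a normalized equilibrium, (1) says that $c$ belongs to the dual cone $T^*$, which spans $V$. In particular $\Pi_ZF(\bar x)=0$.

### A. Rounding a normalized equilibrium

*Lemma 3:* Let $g^1,\dots,g^s\in L$ generate the cone $T$, and put $R_0=\sum|g^t|$. For every $c\in T^*$ and $\xi\in\mathbb R^m$, the function $c^Tu$ has a minimizer $u^0$ on $T\cap(\xi+L)$ with $|u^0|\le R_0$.

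*Proof:* Such generators exist because $T$ is a rational polyhedral cone. Since $T$ has nonempty interior, it meets $\xi+L$. Write a point of the intersection as $u=\sum\alpha_tg^t$ with $\alpha_t\ge0$. Then $u-\sum\lfloor\alpha_t\rfloor g^t$ lies in the intersection, has norm at most $R_0$, and has no larger objective value. So it suffices to minimize over the finitely many points of norm at most $R_0$. ■

*Definition 2.1:* A normalized equilibrium, with its vector $c$ from (1), is *nonresonant* if

- (R1) $c^Tw\ne0$ for all $w\in\mathbb Q^m\setminus E$, and
- (R2) there is no nonzero $z\in Z$ with $J^Tz\in\mathbb Q^m+V$.

*Theorem 4:* Let $\bar x$ be a normalized equilibrium of a strongly convex game, and let $L$ be a product lattice. There are $R,h_0>0$ such that the following hold for every grid $\tau+hL$ with $h<h_0$.

1) Some feasible grid point within distance $Rh$ of $\bar x$ has regret at most $\ell^2R^2h^2/(2\mu)$.
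2) If $\bar x$ is nonresonant, there is a grid equilibrium within distance $Rh$ of $\bar x$. The same is true if (R1) holds and at most one $Z_i$ is nonzero.

*Proof:* Write the grid as $\bar x+h(\xi+L)$ and take $u^0$ from Lemma 3. We consider points
$$x=\bar x+hu,\qquad u=u^0+y,\qquad y\in L\cap E,\qquad |u|\le R,$$
where $R$ will be independent of $h$ and $\xi$. For small $h$ they are feasible.

Since $c^Ty=0$, the point $u$ is also a minimizer in Lemma 3. If $w\in L_i$ and $x+hw\in X$, then $u+w\in T\cap(\xi+L)$. Therefore
$$F(\bar x)^Tw=c^Tw/r_i\ge0 . \tag{4}$$
Taking $y=0$ and using (3) proves 1).

For 2), we first show that no feasible deviation $w\in L_i\setminus Z_i$ is profitable when $h$ is small. If $|w|\ge2\ell R/\mu$, this follows from (3) and (4). There are only finitely many shorter vectors in the sets $L_i\setminus Z_i$. By (R1), they all satisfy $|F(\bar x)^Tw|\ge\gamma$ for some $\gamma>0$. By (3) and (4), none is profitable once
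$$h\le2\mu\gamma/(\ell R)^2. \tag{5}$$

It remains to choose $y$ so that no $w\in L_i\cap Z_i$ is profitable. Let $\rho$ be the length of a shortest nonzero vector of $L$. By (2), it is enough that
$$|\Pi_ZF(x)|\le\mu\rho h/2 . \tag{6}$$

Assume (R2) and let $H=\Pi_ZJ(L\cap E)$. Suppose $z\in Z$ and $z^TH\subseteq\mathbb Z$. Then $J^Tz$ has integer inner products with $L\cap E$, which spans the rational subspace $E$. Hence $\Pi_EJ^Tz$ is rational, and (R2) gives $z=0$. By Lemma 1, $H$ is dense in $Z$.

Put $\varepsilon=\mu\rho/8$. By compactness there is a finite set $Y\subset L\cap E$ such that every $u^0$ with $|u^0|\le R_0$ has some $y\in Y$ with
$$|\Pi_ZJ(u^0+y)|<\varepsilon .$$
Take this $y$, and put $R=R_0+\max_{y'\in Y}|y'|$. Since $\Pi_ZF(x)=h\Pi_ZJu+O(h^2)$ uniformly for $|u|\le R$, (6) holds for small $h$.

Assume instead that $Z=Z_i$ for some $i$. Choose $y$ to minimize $\varphi_i(\bar x+h(u^0+y))$ over $L_i\cap Z_i$. Then no deviation in $Z_i$ is profitable. Inequality (3) at $\bar x+hu^0$ gives $|y|\le2\ell R_0/\mu$, so $R=R_0(1+2\ell/\mu)$ suffices. ■

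Although (R1) and (R2) are irrationality conditions, for a fixed $L$ the proof uses only finitely many lattice vectors. Suppose $\bar x$ is a nonresonant VE of $\mathcal G^p$ and $\Pi_EJ$ is invertible on $E$. By (R1), $c\in\operatorname{ri}T^*$, so the implicit function theorem gives a nearby VE on the same face for every nearby parameter. For that VE the same set $Y$ works with $2\varepsilon$ in place of $\varepsilon$, and $\gamma/2$ works in place of $\gamma$. Thus grid equilibria exist on all fine grids of $L$ for a whole neighbourhood of $p$, including its rational points.

### B. Generic existence

Condition (R2) can fail persistently when some players are in effect playing an ordinary Nash game among themselves.

*Definition 2.2:* A nonempty set $I\subseteq\mathcal N$, with $Z_i\ne\{0\}$ for all $i\in I$, is an *isolated coalition* at $\bar x$ if

- (i) $w_i\in Z_i$ for all $w\in E$ and $i\in I$, and
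- (ii) $z^TJw=0$ for all $z\in Z_I$ and all $w\in E$ with $w_I=0$.

Condition (i) says that no member can exchange capacity with another player along the face. Condition (ii) says that outsiders' moves along the face have no first-order effect on the members' incentives along it. Both are required. The diagonal blocks of $J$ play no role, so the definition does not depend on $p$.

*Lemma 5:* If there is no isolated coalition at $\bar x$, then $J+S$ satisfies (R2) for almost every $S\in\mathcal S$.

*Proof:* Fix $q\in\mathbb Q^m$ and a nonempty $I$ with $Z_i\ne\{0\}$ for all $i\in I$. There are countably many such pairs. So it suffices to show that, for almost every $S$, the system
$$(J+S)^Tz=q+v,\qquad v\in V,\quad z\in Z_I,\quad z_i\ne0\ \ \forall i\in I \tag{7}$$
has no solution.

The blocks of (7) outside $I$ read $J^Tz-v-q\in\mathbb R^I$ and do not involve $S$. They define an affine subspace $\mathcal A\subseteq Z_I\times V$, which we may assume nonempty. Its direction space is
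$$\mathcal A_0=\{(z,v)\in Z_I\times V:\ J^Tz-v\in\mathbb R^I\}.$$
The kernel of the projection $(z,v)\mapsto z$ on $\mathcal A_0$ is a copy of $V\cap\mathbb R^I$, which is orthogonal to $Z_I$. Hence
$$\dim\mathcal A\le\dim Z_I+\dim(V\cap\mathbb R^I)\le\dim\mathbb R^I .$$

Suppose both inequalities are equalities. The second says that $Z_I$ is the orthogonal complement of $V\cap\mathbb R^I$ in $\mathbb R^I$. For $w\in E$, the vector $w_I$ is orthogonal to $V\cap\mathbb R^I$, so $w_I\in Z_I$. This is (i).

The first equality says that every $z\in Z_I$ has some $v\in V$ with $J^Tz-v\in\mathbb R^I$. For $w\in E$ with $w_I=0$ we then get $z^TJw=v^Tw=0$. This is (ii). Since $I$ is not isolated, we conclude that $\dim\mathcal A<\dim\mathbb R^I$.

The remaining equations are $S_iz_i=(q+v-J^Tz)_i$ for $i\in I$. When $z_i\ne0$, the map $S_i\mapsto S_iz_i$ from symmetric matrices to $\mathbb R^{m_i}$ is onto. So the solutions $(z,v,S)$ of (7) form a submanifold of $\mathcal A\times\mathcal S$ of codimension $\dim\mathbb R^I$. Its dimension is less than $\dim\mathcal S$, and its projection on $\mathcal S$ is therefore null. ■

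We can now answer **(a)**. The exceptional set below does not depend on the lattice.

*Theorem 6:* For almost every $p$, the following hold in $\mathcal G^p$.

1) Every VE satisfies (R1). Every VE without an isolated coalition is nonresonant. Hence, for each $L$, all grids of sufficiently small mesh $h$ have a grid equilibrium within $O(h)$ of it.
2) Every normalized equilibrium without an isolated coalition survives indivisibility.

*Proof:* There are finitely many faces of $X$, so fix one and let $\Phi$ be its relative interior. The objects $T,E,V,Z$ are constant on $\Phi$, and $\dim\Phi+\dim V=m$. The set $\Phi_0\subseteq\Phi$ of points without an isolated coalition is relatively open.

Let $F$ belong to the unperturbed game. On $\Phi\times V\times\mathbb R^N_{>0}\times\mathcal S$ define the smooth map
$$\pi(x,c,r,S)=(\theta,S),\qquad\theta_i=c_i/r_i-F_i(x)-S_ix_i .$$
A point $x\in\Phi$ is a normalized equilibrium of $\mathcal G^p$, with weights $r$ and vector $c$, exactly when $c\in T^*$ and $\pi(x,c,r,S)=p$.

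Call $(x,c,S)$ *bad* if $c$ violates (R1), or if $x\in\Phi_0$ and $J(x)+S$ violates (R2). The first condition confines $c$ to countably many proper subspaces of $V$. The second defines a Borel set, because fixing $q$ and bounding $|z|$ above and away from zero gives a relatively closed set. By Lemma 5 and Fubini's theorem, the bad triples are null in $\Phi\times V\times\mathcal S$.

With unit weights, $\pi$ is a smooth map between manifolds of equal dimension. It therefore sends the bad triples to a null set. Together with Theorem 4, this proves 1).

For 2), let $D$ be a face of $T^*$, and let $\pi_D$ be the restriction of $\pi$ to $\Phi_0\times\operatorname{ri}D\times\mathbb R^N_{>0}\times\mathcal S$. By Sard's theorem, almost every $p$ is a regular value of every $\pi_D$.

The regular points of $\pi_{T^*}$ are covered by countably many charts in which this map is a coordinate projection. Apply Fubini's theorem in these charts. For almost every $p$, the bad points are null in the manifold $\pi_{T^*}^{-1}(p)$, so the other points are dense in it. Fix $p$ with both properties.

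Let $(x,c,r,S)\in\pi_D^{-1}(p)$ and pick $c^\circ\in\operatorname{ri}T^*$. By the implicit function theorem, for small $t>0$ the equation
$$\pi(x',c'+tc^\circ,r',S)=p$$
has a solution with $x'\in\Phi_0$ and $c'\in\operatorname{ri}D$, and this solution tends to $(x,c,r)$ as $t\to0$. Moreover $c'+tc^\circ\in\operatorname{ri}T^*$.

Thus $(x,c,r,S)$ lies in the closure of $\pi_{T^*}^{-1}(p)$, and $x$ is a limit of nonresonant normalized equilibria. These survive by Theorem 4, and the set of surviving points is closed. ■

### C. Indivisibility as a refinement

Say that player $i$ *takes part* in constraint $j$ if $a^j_i\ne0$. The player *shares* the constraint if some other player also takes part in it.

*Definition 2.3:* A GNE $\bar x$ is *regular* if two conditions hold for each $i$, with $j$ ranging over the active constraints in which $i$ takes part. The vectors $a^j_i$ are linearly independent, and the multipliers in $F_i(\bar x)+\sum_j\lambda_{ij}a^j_i=0$ are positive.

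These are the usual linear independence and strict complementarity conditions for each player's problem.

*Theorem 7:* Let $\bar x$ be a regular GNE that is not normalized. Then there are a product lattice $L$, a vector $\xi$, a neighbourhood $\Omega$ of $\bar x$ and $\kappa>0$ with the following property. For all small $h$, every feasible point of the grid $\bar x+h(\xi+L)$ in $\Omega$ has regret at least $\kappa h$.

*Proof:* Form the bipartite graph joining each player to the active constraints in which that player takes part. For a simple cycle $j_1,i_1,j_2,i_2,\dots,j_s,i_s,j_1$, with indices taken modulo $s$, put
$$P=\prod_{t=1}^s\lambda_{i_tj_t}/\lambda_{i_tj_{t+1}}.$$

Suppose $P=1$ for every cycle. Working along a spanning forest, we can choose $r_i,\lambda_j>0$ with $r_i\lambda_{ij}=\lambda_j$ on every edge. Then $c=-\sum\lambda_ja^j$ satisfies (1), contrary to the hypothesis. So some cycle has $P\ne1$, and after reversing it if necessary, $P>1$.

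Because $P>1$, there are positive rationals $\varepsilon_t$ with
$$\lambda_{i_tj_t}\varepsilon_t>\lambda_{i_tj_{t+1}}\varepsilon_{t+1}\qquad\forall t .$$
By linear independence there is $w^t\in\mathbb Q^{m_{i_t}}$ with
$$(a^{j_t})^Tw^t=\varepsilon_t,\qquad(a^{j_{t+1}})^Tw^t=-\varepsilon_{t+1},$$
and $(a^j)^Tw^t=0$ for all other active $j$. The choice of the $\varepsilon_t$ gives $F(\bar x)^Tw^t<0$.

Let $\sigma_t(u)=-(a^{j_t})^Tu/\varepsilon_t$, which counts the unused units of constraint $j_t$. The move $w^t$ lowers $\sigma_t$ by one and raises $\sigma_{t+1}$ by one.

Choose a positive integer $M$ with $Ma^{j_t}/\varepsilon_t\in2\mathbb Z^m$ for all $t$. Let $L$ be generated by $M\mathbb Z^m$ and $w^1,\dots,w^s$. It is a product lattice, and on it the $\sigma_t$ are integers with an even sum. By linear independence for player $i_1$, there is $\xi\in\mathbb R^{m_{i_1}}$ with $\sigma_1(\xi)=1$ and $\sigma_t(\xi)=0$ for $t\ne1$.

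At any feasible $x=\bar x+hu$ with $u\in\xi+L$, the numbers $\sigma_t(u)$ are nonnegative integers with an odd sum. So $\sigma_t(u)\ge1$ for some $t$, and $x+hw^t$ satisfies all constraints active at $\bar x$. If $x$ is near $\bar x$ and $h$ is small, it satisfies the other constraints too. By continuity of $F$, this move lowers the cost of player $i_t$ by at least $\kappa h$, where $\kappa=\frac12\min_t|F(\bar x)^Tw^t|$. ■

The same obstruction occurs on standard grids. Let two players choose $x_1,x_2\in\mathbb R^2_+$ subject to
$$\begin{pmatrix}2&1\\1&2\end{pmatrix}(x_1+x_2)\le\begin{pmatrix}1\\1\end{pmatrix}.$$
Consider a strictly positive GNE at which both constraints are active, $\lambda_{11}>\lambda_{12}$ and $\lambda_{22}>\lambda_{21}$.

On $\frac1n\mathbb Z^4$, the two slacks, counted in units of $1/n$, sum to $2n$ modulo 3. If $3\nmid n$, some unit is always unused. Player 1 profits from a free unit of resource 1 by the move $(1,-1)/n$, which frees a unit of resource 2. Player 2 profits from that unit by the opposite move. So there is no grid equilibrium near this GNE for large $n$ not divisible by 3.

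The next theorem answers **(b)**.

*Theorem 8:*

1) In a strongly convex game, a regular GNE $\bar x$ is normalized if and only if, for every $L$ and all offsets $\tau_h$, there are feasible $x^h\in\tau_h+hL$ with $x^h\to\bar x$ and regret $o(h)$ as $h\to0$.
2) For almost every $p$, a regular GNE of $\mathcal G^p$ at which every player shares an active constraint survives indivisibility if and only if it is normalized.

*Proof:* Part 1) follows from Theorem 4(1) and Theorem 7.

For 2), by Theorems 6 and 7 it suffices to rule out an isolated coalition. Suppose player $i$ belongs to one, and shares the active constraint $j$ with $i'$. By Definition 2.2(i), $(a^j_i)^Tw=(a^j)^Tw_i=0$ for all $w\in E$. Hence $a^j_i=\sum_l\beta_la^l$, with the sum over active constraints. Linear independence in block $i$ gives $\beta_j=1$, whereas in block $i'$ it gives $\beta_j=0$. This is a contradiction. ■

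Grid equilibria do not change when the costs are multiplied by player-specific positive constants. The survival criterion therefore cannot distinguish one weight vector from another. Under the hypotheses of Theorem 8(2), it selects exactly the GNEs that are variational for some choice of units.

### D. A bound on the mesh

Theorem 6 does not say how fine the grid must be. We give a bound for one active constraint, under a perturbation of the whole Jacobian that keeps the VE fixed. Let $d=\max_im_i$ and $Q\ge2m$.

*Theorem 9:* Let $a\in\mathbb Z^m$ satisfy $|a|\le Q$ and $a_i\ne0$ for every player $i$. Suppose that $X$ agrees with $\{x:a^T(x-\bar x)\le0\}$ within distance $1/Q$ of $\bar x$. Suppose the costs are quadratic, with
$$F(x)=-\lambda a+(J_0+G)(x-\bar x),$$
where $\lambda\ge1/Q$, $\|J_0\|\le Q$ and $u^TJ_0u\ge2|u|^2/Q$ for all $u$. The matrices $J_0$ and $G$ have symmetric diagonal blocks. Subject to this symmetry, the entries of $G$ are independent and uniform on $[-Q^{-2},Q^{-2}]$.

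Then, with probability at least $1-Q^{-m}$, every grid $\tau+h\mathbb Z^m$ with $h\le Q^{-74d}$ has a grid equilibrium.

*Proof:* We make the proof of Theorem 4 quantitative. Put $J=J_0+G$. Since $\|G\|\le1/(2Q)$, we may take $\mu=1/Q$, $\ell=2Q$ and $\rho=1$. We may also take $\gamma=1/Q$, because $a^Tw$ is an integer.

Write $a(l)$ for the coordinates of $a$, and fix $l$ with $a(l)\ne0$. The half-space $T$ is generated by $-\operatorname{sign}(a(l))e_l$ and the vectors $\pm(a(l)e_j-a(j)e_l)$, $j\ne l$. So $R_0\le Q^2$.

Let $\Lambda=\mathbb Z^m\cap E$, $R_1=Q^{34d}$ and
$$\mathcal E=\{y\in E:\ 4Q^2|\Pi_ZJy|^2+|y|^2/R_1^2\le1\}.$$

Suppose first that every translate of $\mathcal E$ in $E$ meets $\Lambda$. By strong monotonicity, there is $y^*\in Z$ with $\Pi_ZJ(u^0+y^*)=0$ and $|y^*|\le2Q^4$. Take $y\in\Lambda\cap(y^*+\mathcal E)$. Then $|u^0+y|\le R:=2R_1$, and (6) holds because $F$ is affine.

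The bound $h\le Q^{-74d}\le1/(8Q^4R_1^2)$ gives both (5) and $hR\le1/Q$. So $\bar x+h(u^0+y)$ is a grid equilibrium.

It remains to bound the probability that some translate misses $\Lambda$. The support function of $\mathcal E$ at $q\in E$ is
$$\min_{z\in Z}\Big(\frac{|z|^2}{4Q^2}+R_1^2\,|q-\Pi_EJ^Tz|^2\Big)^{1/2}.$$
In that event, Lemma 2 therefore gives a nonzero $q\in\Lambda^*$ and $z\in Z$ with $|z|\le Q^2$ and $|q-\Pi_EJ^Tz|\le Q/R_1$.

Since $\dim Z=m-N$, the ball of radius $Q^2$ in $Z$ contains a $1/R_1$-net with at most $(3Q^2R_1)^{m-N}$ points. Fix such a net. Replacing $z$ by a net point gives
$$|q-\Pi_EJ^Tz|\le3Q/R_1. \tag{8}$$

We have $\Lambda^*=\Pi_E\mathbb Z^m$, and $|a|^2|\Pi_Ev|^2$ is an integer for $v\in\mathbb Z^m$. So nonzero points of $\Lambda^*$ have norm at least $1/Q$. It follows from (8) that $|z|\ge1/(4Q^2)$ and $|q|\le3Q^3$. There are at most $(7Q^4)^m$ such $q$.

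Fix such a pair $(q,z)$, and a coordinate $k$ with $|z(k)|=\|z\|_\infty$. Condition on all independent entries of $G$ except the $m$ entries of row $k$. The vector $G^Tz$ is an affine function of this row. After reordering, its linear part is triangular with diagonal entries $z(k)$. Hence the density of $G^Tz$ is at most
$$(2Q^{-2}\|z\|_\infty)^{-m}\le Q^{5m}.$$

Also $|G^Tz|\le Q$. So (8) confines $G^Tz$ to a set of volume at most $2Q(6Q/R_1)^{m-1}$. Summing over $(q,z)$, the probability in question is at most
$$(126\,Q^{12})^mR_1^{-(N-1)}\le Q^{16m}Q^{-34d(N-1)}\le Q^{-m}.$$
Here we used $Q\ge4$ and $m\le2d(N-1)$. ■

For bounded $d$ and polynomially bounded $Q$, the mesh is inverse polynomial in $N$. The constant 74 has not been optimized. The exponent $N-1$ that makes the last sum small is the dimension of the GNE manifold.

## III. THE CONSTRAINED NASH EQUILIBRIUM AS THE OBSTRUCTION

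For two classes of constraints, the hypothesis on coalitions can be replaced by the absence of a CNE.

### A. Linear constraints in general position

*Theorem 10:* Let $U$ be a product of intervals and $\mathbb C=\{x:Bx\le b\}$, where $B$ is rational and all its square submatrices are nonsingular. For almost every $p$, each VE of $\mathcal G^p$ is a CNE or survives indivisibility. In particular, if $\mathcal G^p$ has no CNE, then for every $L$ it has an equilibrium on every sufficiently fine grid.

*Proof:* Take $p$ as in Theorem 6 and let $\bar x$ be a VE. If no row of $B$ is active, then $\bar x\in\operatorname{int}\mathbb C$, so $\bar x$ is a CNE.

Suppose $k\ge1$ rows are active. If at most one $Z_i$ is nonzero, Theorem 4(2) applies, since (R1) holds.

Otherwise, call a coordinate *free* if it lies in the interior of its interval. The space $E$ consists of the vectors supported on free coordinates and annihilated by the $k$ active rows. Any $k$ or fewer columns of these rows are independent. So a player with $Z_i\ne\{0\}$ has more than $k$ free coordinates.

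Given such a player $i$, choose one free coordinate of $i$ and $k$ free coordinates of another such player. There is $w\in E$ supported on these coordinates with $w_i\ne0$. The vector $w_i$ has a single nonzero entry, so $w_i\notin Z_i$. Thus no coalition is isolated, and Theorem 6 applies. ■

This covers, for example, a single knapsack constraint with positive rational coefficients.

### B. Curved constraints

On a curved boundary a different mechanism applies. Jointly, the players can approach the boundary so closely that no single player can use the remaining slack.

*Theorem 11:* Let $\mathbb C=\{g\le0\}\subseteq U$, where $g\in C^2$ has a positive definite Hessian. For almost every $p$, each VE of $\mathcal G^p$ on $\partial\mathbb C$ survives indivisibility. Hence the conclusions of Theorem 10 hold.

*Proof:* For almost every unit vector $\nu$ and every $\delta>0$, there is $\kappa>0$ such that
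$$|\nu^Tw|\ge\kappa|w|^{-(m-2)-\delta}\qquad\forall i,\ \forall w\in\mathbb Z^{m_i}\setminus\{0\}, \tag{9}$$
$$\operatorname{dist}(q,\mathbb R\nu)\ge\kappa|q|^{-1/(m-1)-\delta}\qquad\forall q\in\mathbb Z^m\setminus\{0\}. \tag{10}$$
Indeed, with $\kappa=1$ the sets of violating $\nu$ have measure $O(|w|^{-(m-1)-\delta})$ and $O(|q|^{-m-(m-1)\delta})$. Both are summable, the first because $m_i\le m-1$. The Borel–Cantelli lemma gives the claim. After changing $\kappa$, (9) and (10) hold on $L_i$ and $L^*$ for any product lattice.

Fix $S$. A boundary point $\bar x$ is a VE exactly when
$$\theta=-F(\bar x)-S\bar x-\lambda\nabla g(\bar x)\quad\text{for some }\lambda\ge0,$$
where $F$ belongs to the unperturbed game. The right side is a $C^1$ function on the $m$-dimensional set $\partial\mathbb C\times[0,\infty)$, so it preserves null sets. The Gauss map of $\mathbb C$ is a $C^1$ diffeomorphism. Hence, for almost every $\theta$, each boundary VE has $\lambda>0$ and a unit outer normal $\nu$ satisfying (9) and (10).

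Fix such a VE and a lattice $L$. From now on $F$ belongs to $\mathcal G^p$, so $F(\bar x)=-\lambda\nabla g(\bar x)$. Choose $\alpha$ with $\frac{m-1}m<\alpha<\frac m{m+1}$. For sufficiently small $\delta$,
$$1-\alpha>(2\alpha-1)\Big(\frac1{m-1}+\delta\Big),\qquad2\alpha-1>(1-\alpha)(m-2+\delta). \tag{11}$$
Put $\eta=h^\alpha$. Let $\mathcal E$ be the centred ellipsoid with semi-axis $\eta^2$ along $\nu$ and semi-axes $\eta$ orthogonal to $\nu$.

If a translate of $\mathcal E$ misses $hL$, Lemma 2 gives a nonzero $q\in L^*$ with
$$|q|=O(h^{1-2\alpha}),\qquad\operatorname{dist}(q,\mathbb R\nu)=O(h^{1-\alpha}).$$
For small $h$ this contradicts (10) and (11).

So each sufficiently fine grid has a point $x$ in $\bar x-\beta\eta^2\nu+\mathcal E$, where $\beta$ is a constant. For small $h$ we have $|x-\bar x|\le2\eta$. If $\beta$ is large enough, Taylor's formula gives
$$0\le-g(x)=O(\eta^2).$$

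Suppose $v=hw$, with $w\in L_i\setminus\{0\}$, is a feasible and profitable deviation from $x$. By (2) and the convexity of $g$,
$$F(x)^Tv+\tfrac12\mu|v|^2<0,\qquad\nabla g(x)^Tv\le-g(x)=O(\eta^2). \tag{12}$$
Add $\lambda$ times the second inequality to the first. Since $|F(x)+\lambda\nabla g(x)|=O(\eta)$, we obtain $|v|=O(\eta)$.

We may now replace $x$ by $\bar x$ in the two inner products in (12), with error $O(\eta^2)$. This bounds $\nu^Tv$ on both sides, giving $|\nu^Tv|=O(\eta^2)$. Thus
$$|w|=O(h^{\alpha-1}),\qquad|\nu^Tw|=O(h^{2\alpha-1}).$$
For small $h$ this contradicts (9) and (11). Hence $x$ is a grid equilibrium, and it lies within $2h^\alpha$ of $\bar x$. ■

### C. The exceptions are necessary

Let $U=[0,1]^2$ and $\mathbb C=\{x_1+x_2\le7/4\}$. Put $u=x-(\frac12,\frac12)$ and
$$\varphi_1=\tfrac12u_1^2+3u_1u_2,\qquad\varphi_2=\tfrac12u_2^2-3u_1u_2 .$$
The map $F$ is strongly monotone, with $F^Tu=|u|^2$ and $|F|=\sqrt{10}\,|u|$. The centre of the square is a CNE.

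Consider a grid equilibrium on $\tau+h\mathbb Z^2$ with $h\le1/8$. Each player can take one step towards the centre, so $F_iu_i\le h|u_i|/2$. Summing gives $|u|\le h$. Steps in both directions are then feasible, so $|F_i|\le h/2$. Therefore
$$|u|\le h/\sqrt{20}<h/4 .$$
It follows that $\frac1n\mathbb Z^2$ has no grid equilibrium for any odd $n\ge9$.

For every nearby quadratic game, the same estimates place any grid equilibrium within $h/4$ of that game's CNE. A grid with the CNE at the centre of a cell then has no equilibrium. So the failure occurs on an open set of parameters. Isolated coalitions must be excluded in Theorem 6, and the CNE alternative is needed in Theorem 10.

Genericity is needed as well. Give each player a second variable $y_i\in[0,1]$ with the additional cost $\frac12(y_i-1)^2$, and replace the shared constraint by $y_1+y_2\le1$. This constraint is active at the VE, and no coalition is isolated there. Yet the first variables still prevent an equilibrium on $\frac1n\mathbb Z^4$ for odd $n\ge9$. By Theorem 6, almost every small private perturbation restores equilibria on all sufficiently fine grids.

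## IV. CONCLUSIONS AND FUTURE WORK

For rational linear constraints and generic private costs, each VE without an isolated coalition has exact integer equilibria within a bounded number of steps on all sufficiently fine grids. This gives a reason to compute the VE of the continuous relaxation of an integer game. Among regular GNEs at which every player shares an active constraint, the normalized equilibria are generically the only ones that survive all discretizations. This characterization uses only the players' ordinal preferences.

The existence results concern fine grids and say nothing about coarse ones, such as binary strategies. The mesh has been bounded only in the setting of Theorem 9. We have not treated mixed-integer strategies, arbitrary convex constraints, or the survival of non-normalized GNEs that are not regular.
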